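# ASYMPTOTIC NORMALITY OF RECURSIVE KERNEL REGRESSION ESTIMATES UNDER STRONG MIXING, WITHOUT MOMENT OR STATIONARITY ASSUMPTIONS

Claude

*Autonomous unpublished manuscript*

Let $(X_i,Y_i)$, $i\ge1$, be an $\alpha$-mixing sequence in $\mathbb R^d\times\mathbb R$, and let $\hat m_n(x)$ be a recursive kernel regression estimate with a compactly supported kernel and bandwidths $b_i\downarrow0$. Neither stationarity nor any moment of $Y_i$ is assumed. Suppose that $\sum_i b_i^d\alpha(\varepsilon b_i^{-d})<\infty$ for all $\varepsilon>0$, that visits of $X_i$ to the smoothing window recur and satisfy a pairwise nonclustering condition, and that $Y_i$ is uniformly nondegenerate there. Then the Kolmogorov distance between the law of $\hat m_n(x)$ and its law under independence tends to 0. Under a further mild condition on the weights, $\hat m_n(x)$ is asymptotically normal if and only if the largest weighted response is negligible, and the studentized estimate is then asymptotically standard normal. For identically distributed pairs, regularly varying bandwidths and continuity conditions at $x$, this happens exactly when the law of $Y$ given $X=x$ is in the domain of attraction of the normal law. The series condition cannot be weakened in the comparison theorem. For power bandwidths, the mixing exponent that it prescribes cannot be lowered in the normal limit theorem.

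*Key words and phrases.* Recursive kernel regression, strong mixing, infinite variance, nonstationarity, domain of attraction, studentization.

## 1. Introduction and statement of the problem

Let $(X_i,Y_i)$, $i\ge1$, be random vectors in $\mathbb R^d\times\mathbb R$. In prediction, for example, $Y_i$ is the current value of a time series and $X_i$ lists the preceding $d$ values. Given a kernel $K$, bandwidths $b_i>0$ and weights $w_i>0$, put

$$W_i(x)=w_iK\Big(\frac{x-X_i}{b_i}\Big),\qquad \hat m_n(x)=\frac{\sum_{i=1}^nW_i(x)Y_i}{\sum_{i=1}^nW_i(x)},\tag{1.1}$$

with $0/0=0$. Each new observation adds one term to each sum. The choices $w_i=b_i^{-d}$ and $w_i=1$ give the two classical recursive estimates of $m(x)=E(Y\mid X=x)$; see Ahmad and Lin (1976) and Devroye and Wagner (1980).

Roussas and Tran (1992) proved asymptotic normality for $w_i=b_i^{-d}$. They assumed stationarity, a moment of order $2+\delta$, and a mixing rate that becomes more demanding as $\delta\downarrow0$, and they left the nonstationary case open. Amiri (2012) treated $w_i=b_i^{-d\ell}$, $0\le\ell\le1$, under an exponential moment and a polynomial mixing rate of order greater than 2. El Machkouri and Reding (2021) studied recursive estimates for random fields, again with more than two moments. Such moments are also assumed in the nonrecursive theory under strong mixing, from Masry and Fan (1997) to Schafgans and Zinde-Walsh (2026).

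Fewer moments suffice in special models. Longla and Peligrad (2018) use two moments when the design is i.i.d. and independent of the responses. Peng and Yao (2004) treat a fixed design with stable linear errors, and Long and Qian (2013) treat processes driven by stable Lévy motion.

We determine exactly when (1.1) is asymptotically normal, under the local and mixing assumptions of Section 2, which involve neither integrability nor stationarity. We know of no earlier necessary and sufficient condition in this setting. For $b_n=n^{-1/(d+4)}$, the mixing rate $O(k^{-\rho})$ with $\rho>4/d$ is enough, however heavy the tails are.

The main step shows that the estimate has asymptotically the same distribution function as under independence, whether or not a limit law exists. This is a distribution-free form of the "whitening by windowing" principle of Hart (1996). Its closest predecessor is Neumann's (1998) coupling of density estimates from dependent and independent data; see also Ango Nze, Bühlmann and Doukhan (2002).

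Several ideas are borrowed. Smoothing at a scale selected through a concentration inequality comes from Kolmogorov (1956) and Le Cam (1965); Götze and Zaitsev (2018) discuss its consequences for independent rare events. Our replacement scheme combines Lindeberg's method with dependence neighborhoods as in Chen (1975). The nonclustering assumption is a relative of Leadbetter's (1974) condition $D'$, which Davis (1983) applied to sums. The criterion in Theorem 2.2 is modeled on the classical ones for independent summands [Gnedenko and Kolmogorov (1954), O'Brien (1980)].

Section 2 contains the assumptions and four theorems, which are proved in Sections 3–6. The replacement argument is carried out in the Appendix. Limits are as $n\to\infty$ unless stated otherwise, and $C,c$ denote positive constants that may change from line to line.

## 2. Assumptions and statement of main results

Let $\alpha(k)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over $j\ge1$, $A\in\sigma((X_i,Y_i):i\le j)$ and $B\in\sigma((X_i,Y_i):i\ge j+k)$. For real $s>0$, put $\alpha(s)=\alpha(\lceil s\rceil)$.

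Fix distinct points $x_1,\dots,x_N$. The letter $x$ stands for any one of them and is often suppressed. Let $\xi_i$ be the indicator that $\|X_i-x_l\|\le b_i$ for some $l$. Sums and maxima over $i$ run from 1 to $n$ unless otherwise indicated. Write

$$h_i=b_i^d,\qquad H_n=\sum_ih_i,\qquad A_n=\sum_iEW_i,\qquad B_n^2=\sum_iEW_i^2 .$$

Let $(X_i^*,Y_i^*)$, $i\ge1$, be independent, the $i$th pair having the law of $(X_i,Y_i)$. An asterisk marks a quantity computed from these pairs.

**Assumption A.1.**

(i) $K$ is a bounded probability density vanishing outside the unit ball.

(ii) $b_i\downarrow0$.

(iii) $\sum_{i=1}^\infty E\min\{1,W_i^2(x_l)\}=\infty$ for each $l$.

**Assumption A.2.** There are integers $i_0,k_0$, constants $C_0,c_0>0$ and numbers $\eta_i\to0$ such that the following hold for distinct $i,j\ge i_0$.

(i) $E\xi_i\le C_0h_i$.

(ii) Put $R_i(T)=\min(1+|Y_i|,T)^2$. Almost surely on $\{\xi_i=1\}$,
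$$E[R_i(T)\xi_j\mid X_i]\le\kappa_{ij}E[R_i(T)\mid X_i]\quad\text{for all }T\ge1,$$
where $\kappa_{ij}=C_0h_j$ if $|i-j|>k_0$, and $\kappa_{ij}=\eta_i$ otherwise.

(iii) Almost surely on $\{\xi_i=1\}$,
$$P\big(|Y_i-t|\ge c_0(1+|t|)\mid X_i\big)\ge c_0\quad\text{for all }t\in\mathbb R.$$

**Assumption A.3.** $\sum_{i=1}^\infty h_i\,\alpha(\varepsilon/h_i)<\infty$ for every $\varepsilon>0$.

**Assumption A.4.** At each $x_l$, $\max_iw_i=o(B_n)$ and $H_nB_n^2=O(A_n^2)$.

**Assumption A.5.**

(i) $w_i=b_i^{-d}$, and $b_n$ is regularly varying with index $-\gamma$, where $0<\gamma d<1$.

(ii) All pairs have the law of $(X,Y)$, and $X$ has a density $f$ that is continuous and positive at each $x_l$.

(iii) Put $L(u,T)=E[\min(Y^2,T^2)\mid X=u]$. For $x=x_1,\dots,x_N$, the ratio $L(u,T)/L(x,T)$ tends to 1 as $(u,T)\to(x,\infty)$. If $L(x,\cdot)$ is bounded, $m$ is continuous at $x$.

**Remark 2.1.** Suppose the $X_i$ have densities lying between two positive constants near the points $x_l$. Then A.2(i) holds. Assumptions A.1(iii) and A.4 hold for $w_i=1$ if $H_n\to\infty$, and for all of Amiri's weights if $H_n=O(nh_n)$. Assumption A.2(ii) holds in each of the following cases.

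(a) The pairs $(X_i,X_j)$ have uniformly bounded densities $f_{ij}$, and $Y_i=g_i(X_i,e_i)$, where $(e_i)$ is any process independent of $(X_i)$.

(b) The functions $f_{ij}(u,v)E(1+Y_i^2\mid X_i=u,X_j=v)$ are uniformly bounded. Here one uses $1\le R_i(T)\le2(1+Y_i^2)$.

(c) $X_i=(Y_{i-1},\dots,Y_{i-d})$ and $Y_i=g(X_i)+s(X_i)e_i$, where $\inf s>0$ and the $e_i$ are independent of the past, with a common bounded density. Take $k_0=d$. For $j\ne i+1$, each coordinate of $X_j$ not occurring in $(X_i,Y_i)$ contributes a factor $Cb_j$. For $j=i+1$, the event $\{\xi_j=1\}$ confines $Y_i$ to a bounded set of measure $O(b_j)$.

For a location-scale model as in (c), A.2(iii) and A.5(iii) hold when $g$ and $s$ are continuous, whatever the tails of $e_i$.

**Theorem 2.1.** *Under Assumptions A.1–A.3,*

$$\sup_{t\in\mathbb R^N}\Big|P\big(\hat m_n(x_l)\le t_l,\ l=1,\dots,N\big)-\prod_{l=1}^NP\big(\hat m_n^*(x_l)\le t_l\big)\Big|\to0.\tag{2.1}$$

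For the main result, put

$$G_i=W_i|Y_i|,\qquad D_n(s)=\sum_iE\min(1,G_i^2/s^2).$$

**Theorem 2.2.** *Under Assumptions A.1–A.4, the following are equivalent.*

(i) *There are constants $a_n>0$ and $c_n$ such that $(\hat m_n(x)-c_n)/a_n\to_dN(0,1)$.*

(ii) *There are $s_n>0$ such that $0<\liminf D_n(s_n)\le\limsup D_n(s_n)<\infty$ and*
$$\sum_iP(G_i>\lambda s_n)\to0\quad\text{for every }\lambda>0.\tag{2.2}$$

(iii) *$\max_iG_i^2\big/\sum_iG_i^2\to0$ in probability.*

*When they hold, set $Y_{ni}=Y_iI(G_i\le s_n)$, $\mu_n=A_n^{-1}\sum_iE(W_iY_{ni})$ and $\sigma_n^2=\sum_iE[W_i^2(Y_{ni}-\mu_n)^2]$. Then*

$$\frac{A_n(\hat m_n-\mu_n)}{\sigma_n}\to_dN(0,1),\qquad\frac{(\hat m_n-\mu_n)\sum_iW_i}{\{\sum_iW_i^2(Y_i-\hat m_n)^2\}^{1/2}}\to_dN(0,1).\tag{2.3}$$

*If they hold at each of $x_1,\dots,x_N$, either statistic converges jointly over these points, with independent limits.*

Under A.5, write $\theta=1/(1+\gamma d)$ and $\bar\mu_n=A_n^{-1}\sum_{i=i_1}^nE[W_im(X_i)]$, where $i_1$ is a sufficiently large fixed integer. These expectations exist wherever they are used below.

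**Theorem 2.3.** *Under Assumptions A.1–A.3 and A.5, statement* (i) *of Theorem 2.2 holds if and only if $L(x,\cdot)$ is slowly varying. In that case, let $T_n>0$ solve $T_n^2=nb_n^dL(x,T_n)$, and put $v_n=L(x,T_n)-m^2(x)$. Then*

$$\Big(\frac{nb_n^d}{v_n}\Big)^{1/2}\big[\hat m_n(x)-\bar\mu_n\big]\to_dN\Big(0,\ \frac{\theta}{f(x)}\int K^2\Big),\tag{2.4}$$

*and $\bar\mu_n$ may replace $\mu_n$ in (2.3). Both may be replaced by $m(x)$ if, in addition, $f$ and $mf$ are twice continuously differentiable near $x$, $\int uK(u)\,du=0$ and $nb_n^{d+4}=o(v_n)$.*

Slow variation of $L(x,\cdot)$ is the classical condition for the law of $Y$ given $X=x$ to be attracted to the normal law [Feller (1971), Section XVII.5]. If the conditional variance is finite, $v_n$ converges to it; otherwise $v_n\to\infty$. The studentized statistic is the same in both cases. Theorem 2.1 also yields nonnormal limits.

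**Corollary 2.1.** *Assume A.1–A.3 and A.5(i)–(ii). Suppose that $T^\beta P(\pm Y>T\mid X=u)\to c_\pm$ as $(u,T)\to(x,\infty)$, where $1<\beta<2$ and $c_++c_->0$. Then $(nb_n^d)^{1-1/\beta}f(x)[\hat m_n(x)-\bar\mu_n]$ converges in distribution to the stable law with mean 0 whose Lévy measure has tails*

$$\Lambda\big(\pm(y,\infty)\big)=\frac{c_\pm f(x)\int K^\beta}{1+\gamma d(\beta-1)}\,y^{-\beta},\qquad y>0.$$

**Theorem 2.4.** *Let $N=1$, $x=0$, and assume A.1(i)–(ii).*

(a) *Let $\inf w_i>0$, and let $a(k)\downarrow0$ satisfy $\sum_{i=1}^\infty h_ia(\lceil\varepsilon/h_i\rceil)=\infty$ for some $\varepsilon>0$. Then some sequence satisfying A.1 and A.2 has $\alpha(k)\le a(k)$ for all $k$ and violates (2.1).*

(b) *Let $b_n=n^{-\gamma}$ with $0<\gamma d<1$, let $w_i=b_i^{-d}$, and let $0<\rho<1/(\gamma d)-1$. Then some strictly stationary sequence satisfying A.1, A.2 and A.5 has $EY^2<\infty$ and $\alpha(k)=O(k^{-\rho})$, while $(nb_n^d)^{1/2}[\hat m_n(0)-c_n]$ is not tight for any constants $c_n$.*

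For the bandwidths in (b), Assumption A.3 holds whenever $\alpha(k)=O(k^{-\rho})$ with $\rho>1/(\gamma d)-1$. This exponent is therefore the threshold for (2.4).

**Remark 2.2.** Suppose that the hypotheses of Theorem 2.2 or 2.3 of Roussas and Tran (1992) hold, with positive limiting variance. Their bound on conditional densities gives case (b) of Remark 2.1. Their locally bounded conditional moment of order $2+\delta$ gives A.5(iii) and, by the Paley–Zygmund inequality, A.2(iii).

Their Assumption A.5(i) and the monotonicity of $\alpha$ give $\alpha(\varepsilon/h_n)=o(h_n^{2+2/\delta})$. Since they also require $h_n=o(n^{-d/(d+4)})$, our A.3 follows when $d\ge2$, and when $d=1$ and $\delta<1$. In these cases their theorems are contained in ours, for kernels and bandwidths as in A.1(i) and A.5(i).

Two situations covered by earlier work are not covered here. For $d=1$ and light tails, slower mixing is permissible; by Theorem 2.4(b), this is not so under a second moment alone. Kernels of unbounded support are also excluded; see Remark 6.1.

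## 3. Proof of Theorem 2.1

For a number or vector $z$, put $\tau(z)=\min(1,\|z\|_\infty)$. This function is subadditive. We start with two inequalities.

First, $1+|t|+|Y_i|\le|Y_i-t|+2(1+|t|)$. Conditioning on $X_i$ and using A.2(iii), we obtain, for $i\ge i_0$, $p\ge0$ and $t\in\mathbb R$,

$$E\tau^2\big(pW_i(1+|t|+|Y_i|)\big)\le C\,E\tau^2\big(pW_i(Y_i-t)\big).\tag{3.1}$$

Second, Esseen's (1968) inequality states that independent variables $\zeta_i$, with symmetrizations $\tilde\zeta_i$, satisfy
$$\sup_zP\Big(z\le\sum_i\zeta_i\le z+1\Big)\le C\Big\{\sum_iE\tau^2(\tilde\zeta_i)\Big\}^{-1/2}$$
with an absolute constant. If $P(\zeta_i=0)\ge\frac12$, then $E\tau^2(\tilde\zeta_i)\ge\frac12E\tau^2(\zeta_i)$. Since $E\xi_i\to0$, there is an $M_0$ with the following property. For any functions $\zeta_i$ of $(X_i,Y_i)$ that vanish when $\xi_i=0$,

$$P\Big(\Big|\sum_i\zeta_i^*\Big|\le1\Big)\le CM^{-1/2}\quad\text{if}\quad M=\sum_iE\tau^2(\zeta_i)\ge M_0.\tag{3.2}$$

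Fix a nonincreasing $C^\infty$ function $\phi$ equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. Put $\Phi(z)=\prod_{l=1}^N\phi(z_l)$. The next lemma is proved in the Appendix.

**Lemma 3.1.** *Assume A.1–A.3. For each $l$, let $0\le p_{nl}\le q_{nl}\to0$, and suppose that*
$$\omega_{nil}=\tau\big(W_i(x_l)(p_{nl}|Y_i|+q_{nl})\big)\quad\text{satisfies}\quad\sum_iE\omega_{nil}^2=O(1).$$
*Let $Z_{nil}$ be real functions of $(X_i,Y_i)$ with $\tau(Z_{nil})\le C\omega_{nil}$. Let $S_n$ have coordinates $\sum_iZ_{nil}$, and form $S_n^*$ in the same way from mutually independent copies of the $nN$ summands. Then*

$$\sup_z|E\Phi(z+S_n)-E\Phi(z+S_n^*)|\to0.\tag{3.3}$$

*For $N=1$, if $S_n^*$ converges in distribution, then $S_n$ has the same limit.*

It suffices to prove (2.1) along an arbitrary sequence $t_n\in\mathbb R^N$. Fix $M\ge M_0$, and consider

$$q\mapsto\sum_iE\tau^2\Big(\frac{q\,W_i(x_l)(Y_i-t_{nl})}{1+|t_{nl}|}\Big).$$

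This function is continuous and nondecreasing, and it vanishes at 0. By (3.1) and A.1(iii), it tends to infinity with $n$ at every fixed $q>0$. Hence, for large $n$, it equals $M$ at some point $q_{nl}$, and $q_{nl}\to0$. Put

$$p_{nl}=q_{nl}/(1+|t_{nl}|),\qquad Z_{nil}=p_{nl}W_i(x_l)(Y_i-t_{nl}).$$

By (3.1), $\sum_iE\omega_{nil}^2\le i_0+CM$, so Lemma 3.1 applies.

Whether or not the denominator in (1.1) vanishes,
$$\{S_{nl}<0\}\subset\{\hat m_n(x_l)\le t_{nl}\}\subset\{S_{nl}\le0\}.$$
Thus the joint probability in (2.1) lies between $E\Phi(S_n+\mathbf 1)$ and $E\Phi(S_n)$, where $\mathbf 1=(1,\dots,1)$. Likewise, the product in (2.1) lies between $E\Phi(S_n^*+\mathbf 1)$ and $E\Phi(S_n^*)$. By (3.2), the last two numbers differ by at most
$$\sum_lP(|S_{nl}^*|\le1)\le CM^{-1/2}.$$
By (3.3), the upper limit of the absolute difference in (2.1) at $t_n$ is at most $CM^{-1/2}$, with $C$ independent of $M$. Let $M\to\infty$. □

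## 4. Proof of Theorem 2.2

We work at one point $x$, and first record three facts.

By (3.1) with $t=0$ and A.1(iii), $D_n(s)\to\infty$ for each fixed $s$. Hence $D_n(s_n)=O(1)$ implies $s_n\to\infty$. By (3.1), it also makes Lemma 3.1 applicable with $p_n=q_n=1/s_n$.

Next, $H_n\to\infty$ by A.1(iii) and A.2(i). Thus A.4 gives $B_n\to\infty$ and $B_n=o(A_n)$. Chebyshev's inequality and Lemma 3.1, with $p_n=0$ and $q_n=1/A_n$, yield

$$A_n^{-1}\sum_iW_i^*\to_P1,\qquad A_n^{-1}\sum_iW_i\to_P1.\tag{4.1}$$

Finally, for any $s_n>0$, the Cauchy–Schwarz inequality and A.4 give

$$A_n^{-1}\sum_iE(W_i|Y_{ni}|)\le A_n^{-1}\Big(\sum_iE\xi_i\Big)^{1/2}s_nD_n(s_n)^{1/2}\le\frac{Cs_nD_n(s_n)^{1/2}}{B_n}.\tag{4.2}$$

Write $\bar w_n=\|K\|_\infty\max_iw_i$, so that $W_i\le\bar w_n=o(B_n)$.

**4.1. Proof that (ii) implies (2.3), and hence (i).** Put $Z_{ni}=W_i(Y_{ni}-\mu_n)/s_n$, so that $\sum_iEZ_{ni}=0$. By (4.2), $|\mu_n|\le Cs_n/B_n$. Consequently $\sigma_n\le Cs_n$ and

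$$|Z_{ni}|\le\tau(G_i/s_n)+\delta_n,\qquad\delta_n=\bar w_n|\mu_n|/s_n\to0.$$

Inequality (3.1) with $t=\mu_n$ gives
$$D_n(s_n)\le o(1)+C\sigma_n^2/s_n^2+C\sum_iP(G_i>s_n),$$
so $\sigma_n\asymp s_n$. For every $\lambda>0$,
$$\sum_iEZ_{ni}^4\le(\lambda+\delta_n)^2\sigma_n^2/s_n^2+(1+\delta_n)^4\sum_iP(G_i>\lambda s_n).$$
Hence $\sum_iEZ_{ni}^4\to0$. Also $\sum_i(EZ_{ni})^2\le\sum_iE\xi_i\,EZ_{ni}^2\to0$, because $E\xi_i\to0$ and $\max_iEZ_{ni}^2\to0$.

Lyapunov's theorem and Chebyshev's inequality now prove the starred versions of

$$\frac{s_n}{\sigma_n}\sum_iZ_{ni}\to_dN(0,1),\qquad\frac{s_n^2}{\sigma_n^2}\sum_iZ_{ni}^2\to_P1.\tag{4.3}$$

Lemma 3.1 removes the stars. Indeed, $\tau(Z_{ni}^2)\le\tau(Z_{ni})$, and with $p_n=1/s_n$ and $q_n=(1+|\mu_n|)/s_n\to0$ we have
$$\sum_iE\omega_{ni}^2\le C+CD_n(s_n)+2\mu_n^2B_n^2/s_n^2=O(1).$$

By (2.2), with probability tending to 1, $Y_{ni}=Y_i$ for all $i\le n$. Thus (4.1) and (4.3) give the first convergence in (2.3).

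Replacing $\mu_n$ by $\hat m_n$ changes $\{\sum_iW_i^2(Y_i-\mu_n)^2\}^{1/2}$ by at most
$$|\hat m_n-\mu_n|\Big(\sum_iW_i^2\Big)^{1/2}=O_P(\sigma_nB_n/A_n)=o_P(\sigma_n).$$
The two statistics in (2.3) therefore differ by $o_P(1)$. Joint convergence follows from Theorem 2.1, applied to the $N$ points together and to each one separately.

**4.2. Proof that (i) implies (ii).** Put $s_n=a_nA_n$ and $\zeta_{ni}=W_i(Y_i-c_n)/s_n$. By Theorem 2.1 and (4.1),

$$(\hat m_n^*-c_n)/a_n\to_dN(0,1),\qquad\sum_i\zeta_{ni}^*\to_dN(0,1).\tag{4.4}$$

Then (3.2) forces $\sum_iE\tau^2(\zeta_{ni})=O(1)$. With $q_n=(1+|c_n|)/s_n$, inequality (3.1) gives $D_n(s_n)=O(1)$ and
$$B_n^2\min(q_n,1/\bar w_n)^2\le\sum_iE\tau^2(q_nW_i)=O(1).$$
Since $B_n/\bar w_n\to\infty$, we get $q_n=O(1/B_n)$. Hence $\big||\zeta_{ni}|-G_i/s_n\big|\le q_n\bar w_n\to0$.

The array $\zeta_{ni}^*$ is infinitesimal, since $\zeta_{ni}\to0$ for fixed $i$ and $P(\zeta_{ni}\ne0)\le E\xi_i\to0$ as $i\to\infty$. If the row sums of an infinitesimal independent array have a normal limit, then $\sum_iP(|\zeta_{ni}^*|>\lambda)\to0$ for all $\lambda>0$ [Gnedenko and Kolmogorov (1954), Section 26]. This proves (2.2).

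It remains to exclude $D_n(s_n)\to0$ along a subsequence. On such a subsequence, (2.2), (4.1) and (4.2) give $\hat m_n^*=o_P(s_n/B_n)$. Also $a_n=s_n/A_n=o(s_n/B_n)$, so (4.4) gives $c_n=o(s_n/B_n)$. Therefore
$$\operatorname{var}\Big(\sum_iW_i^*(Y_{ni}^*-c_n)/s_n\Big)\le2D_n(s_n)+2c_n^2B_n^2/s_n^2\to0.$$
This sum equals $\sum_i\zeta_{ni}^*$ with probability tending to 1, which contradicts (4.4).

**4.3. Proof that (ii) and (iii) are equivalent.** Put $M_n=\max_iG_i$.

Under (ii), $M_n=o_P(s_n)$ and $\sum_iE\tau^4(G_i/s_n)\to0$. Chebyshev's inequality and Lemma 3.1 give $\sum_i\tau^2(G_i/s_n)/D_n(s_n)\to_P1$. Since $\sum_iG_i^2\ge s_n^2\sum_i\tau^2(G_i/s_n)$, statement (iii) follows.

Under (iii), choose $s_n$ with $D_n(s_n)=1$, which is possible for large $n$. From $G_i\le\max(s_n,M_n)\,\tau(G_i/s_n)$ we get
$$\tau^2(M_n/s_n)\le\frac{M_n^2}{\sum_iG_i^2}\sum_i\tau^2(G_i/s_n)\to_P0.$$
Apply (3.3) with $z=0$ to $Z_{ni}=I(G_i>\lambda s_n)$. Here $\phi(S_n)=I(S_n=0)$, so
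$$1-o(1)=P(M_n\le\lambda s_n)\le\exp\Big\{-\sum_iP(G_i>\lambda s_n)\Big\}+o(1).$$
This is (2.2). □

## 5. Proof of Theorem 2.3 and Corollary 2.1

Write $\nu_n=nh_n$, $r_i=h_n/h_i$ and $\Theta=\theta f(x)\int K^2$. By A.5(i)–(ii) and Karamata's theorem,

$$A_n\sim nf(x),\qquad B_n^2\sim\Theta n/h_n,\qquad H_n\sim\nu_n/(1-\gamma d).\tag{5.1}$$

In particular, A.4 holds.

In Sections 5.1 and 5.2, put $L(T)=L(x,T)$ and $\chi(T)=L(T)/T^2$. The function $\chi$ is continuous, positive and nonincreasing, and it tends to 0. Choose $i_1$ and $T_0$ so that $f(u)/f(x)$ and $L(u,T)/L(T)$ lie in $[\frac12,2]$ whenever $\|u-x\|\le b_{i_1}$ and $T\ge T_0$.

**5.1. Proof of sufficiency.** Let $L$ be slowly varying. Then $L(\lambda T)\le C\lambda^{1/2}L(T)$ for $\lambda\ge1$ and $T\ge T_0$. Let $\delta(u,T)$ denote any function that is bounded on the region just chosen and tends to 0 as $(u,T)\to(x,\infty)$. Since
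$$\tfrac34T^2P(|Y|>T\mid X=u)\le L(u,T)-L(u,T/2),$$
we have $P(|Y|>T\mid X=u)=\delta(u,T)\chi(T)$. This gives the first relation below, and summation over the ranges $(2^kT,2^{k+1}T]$ gives the second:

$$\begin{aligned}E[Y^2I(|Y|\le T)\mid X=u]&=(1+\delta(u,T))L(T),\\ E[|Y|I(|Y|>T)\mid X=u]&=\delta(u,T)L(T)/T.\end{aligned}\tag{5.2}$$

In particular, $m$ exists and is bounded near $x$.

The equation $\chi(T_n)=1/\nu_n$ has a solution for large $n$, and $T_n\to\infty$. Take
$$s_n=T_n/h_n=nL(T_n)/T_n,$$
so that $s_n^2=nL(T_n)/h_n$ and $s_n=o(n)$. For fixed $i$, dominated convergence gives $P(G_i>\lambda s_n)\to0$, $E(W_i|Y_{ni}|)=o(s_n)$ and $E(W_i^2Y_{ni}^2)=o(s_n^2)$. We may therefore ignore the indices $i<i_1$.

The event $G_i>\lambda s_n$ implies $|Y_i|>\lambda T_n/\|K\|_\infty$. Hence (5.2) gives
$$\sum_{i=i_1}^nE[G_iI(G_i>\lambda s_n)]=o\big(nL(T_n)/T_n\big)=o(s_n).$$
This proves (2.2), and shows that $\mu_n=\bar\mu_n+o(s_n/n)$.

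Next, $s_n^{-2}\sum_{i=i_1}^nE(W_i^2Y_{ni}^2)$ equals

$$\frac1n\sum_{i=i_1}^nr_i\int K^2(v)f(x-b_iv)\,\frac{E[Y^2I(r_iK(v)|Y|\le T_n)\mid X=x-b_iv]}{L(T_n)}\,dv.$$

For large $n$ the fraction is at most $C(r_iK(v))^{-1/2}$. The part where $r_iK(v)<\eta$ therefore contributes at most $C\eta^{1/2}$. On the remaining part the fraction tends to 1 uniformly as $i,n\to\infty$, by (5.2). Since $n^{-1}\sum_ir_i\to\theta$, the whole expression tends to $\Theta$.

Thus $D_n(s_n)\to\Theta$, and statement (ii) of Theorem 2.2 holds. We have also shown that $\sum_iE(W_i^2Y_{ni}^2)\sim B_n^2L(T_n)$. Now write
$$\sigma_n^2=\sum_iE(W_i^2Y_{ni}^2)-2\mu_n\sum_iE(W_i^2Y_{ni})+\mu_n^2B_n^2.$$
The last two terms are $O(B_n^2)$, which is negligible if $L$ is unbounded. If $L$ is bounded, continuity of $m$ shows that they sum to $-(m^2(x)+o(1))B_n^2$. In both cases $\sigma_n^2=B_n^2v_n+o(s_n^2)$. Since $\sigma_n\asymp s_n$ by Section 4.1, $\sigma_n^2\sim B_n^2v_n$. Now (2.3) and (5.1) give (2.4).

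Under the additional smoothness, Taylor's formula gives $E[W_i(m(X_i)-m(x))]=O(b_i^2)$, so $\bar\mu_n-m(x)=O(n^{-1}\sum_ib_i^2)$. If $\gamma<\frac12$, this is $O(b_n^2)$, which is $o(s_n/n)$ by hypothesis. If $\gamma\ge\frac12$, it is $o(n^{-1/2})$, and so again $o(s_n/n)$.

**5.2. Proof of necessity.** Take $s_n$ from Theorem 2.2(ii), and put $t_n=h_ns_n$. Choose $\kappa>0$ so that $\{K\ge\kappa\}$ has positive measure. For $n/2\le i\le n$, the event $F_i=\{K((x-X_i)/b_i)\ge\kappa\}$ has probability of exact order $h_n$, and $G_i\ge c|Y_i|/h_n$ on it. Therefore
$$D_n(s_n)\ge c\,\nu_n\chi(\max(t_n,T_0)),$$
which forces $t_n\to\infty$. In the other direction, $G_i\le C|Y_i|/h_n$ for all $i\le n$, so $D_n(s_n)\le o(1)+CH_n\chi(t_n)$. Hence

$$\chi(t_n)\asymp1/\nu_n.\tag{5.3}$$

By (2.2), $\sum_{n/2\le i\le n}P(F_i,\ |Y_i|>t_n)\to0$. For $\lambda>1$,
$$L(u,\lambda t_n)-L(u,t_n)\le\lambda^2t_n^2P(|Y|>t_n\mid X=u).$$
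Integrate over $F_i$ and sum over $n/2\le i\le n$. Using A.5(iii), the bound $L(\lambda t)\le\lambda^2L(t)$ and (5.3), we obtain

$$L(\lambda t_n)/L(t_n)\to1\quad\text{for every }\lambda>1.\tag{5.4}$$

If $t_{n+1}\ge\lambda t_n$ and $n$ is large, (5.4) gives $\chi(t_{n+1})\le2\lambda^{-2}\chi(t_n)$. Since $\nu_{n+1}\sim\nu_n$, this contradicts (5.3) when $\lambda$ is large. Thus $t_{n+1}\le\lambda_0t_n$ eventually, for some $\lambda_0>1$.

For large $T$, take the largest $n$ with $t_n\le T$. Then
$$1\le L(2T)/L(T)\le L(2\lambda_0t_n)/L(t_n)\to1\quad\text{as }T\to\infty.$$
Being monotone, $L$ is slowly varying. □

**5.3. Proof of Corollary 2.1.** Here $m$ is bounded near $x$, so $\bar\mu_n$ is bounded. Put $\zeta_{ni}=h_n\nu_n^{-1/\beta}W_i(Y_i-\bar\mu_n)$. The terms with $i<i_1$ tend to 0, and we omit them. Then $\sum_iE\zeta_{ni}\to0$. A change of variables, together with $n^{-1}\sum_ir_i^{\beta-1}\to1/(1+\gamma d(\beta-1))$, gives, for all $y>0$,
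$$\sum_iP(\pm\zeta_{ni}>y)\to\Lambda\big(\pm(y,\infty)\big),\qquad\sum_iP(|\zeta_{ni}|>y)\le Cy^{-\beta}.$$
Integrating these relations, we find
$$\sum_iE[\zeta_{ni}^2I(|\zeta_{ni}|\le y)]\le Cy^{2-\beta},\qquad\sum_iE[\zeta_{ni}I(|\zeta_{ni}|\le1)]\to-\int_{|y|>1}y\,d\Lambda.$$
These are the conditions for $\sum_i\zeta_{ni}^*$ to converge to the infinitely divisible law with Lévy measure $\Lambda$, no Gaussian part and mean 0 [Gnedenko and Kolmogorov (1954), Section 25]. Apply (4.1) and Theorem 2.1. □

## 6. Proof of Theorem 2.4

In both parts, the $X_i$ are uniform on $[-\frac12,\frac12]^d$ and the $e_i$ are uniform on $[-1,1]$. These variables and the $U$'s introduced below are mutually independent. Each $Y_i$ is a function of the $e$'s and $U$'s, so A.2(i)–(ii) hold. In both constructions $P(Y_i\ge\frac12)\ge\frac18$ and $P(Y_i\le-\frac12)\ge\frac18$, which gives A.2(iii). Assumption A.1(iii) follows from $\inf w_i>0$ and $H_n\to\infty$.

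**6.1. Proof of part (a).** From a large index on, divide the integers into consecutive blocks $I_k$ with $\varepsilon/2\le\sum_{i\in I_k}h_i\le\varepsilon$. Then $|I_k|\to\infty$, and $|I_k|\le\varepsilon/h_i$ for $i\in I_{k+1}$. Hence
$$\sum_{i\in I_{k+1}}h_ia(\lceil\varepsilon/h_i\rceil)\le\varepsilon a(|I_k|),$$
so $\sum_ka(|I_k|)=\infty$. We can therefore divide the block indices into consecutive finite groups $\mathcal K_1,\mathcal K_2,\dots$ and choose $0\le\pi_k\le\min\{a(|I_k|),\frac12\}$ with $\sum_{k\in\mathcal K_g}\pi_k=1$ for each $g$.

Let $U_k$ be Bernoulli with mean $\pi_k$. With $0=y_0<y_1<\cdots$ to be chosen, put
$$Y_i=e_i+y_gU_k\qquad(i\in I_k,\ k\in\mathcal K_g),$$
and put $Y_i=e_i$ before the first block. A past and a future at distance $j$ share at most one $U_k$, and then $|I_k|>j$. They are independent given this variable, so $\alpha(j)\le\sup\{\pi_k:|I_k|>j\}\le a(j)$.

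Let $n_g$ be the last time belonging to group $g$. Let $F_g$ be the event that $W_iU_k=0$ for all $k\in\mathcal K_g$ and $i\in I_k$. On $F_g$ we have $\hat m_{n_g}\le1+y_{g-1}$. Off $F_g$, $\hat m_{n_g}\to\infty$ as $y_g\to\infty$. The same holds for the starred sequence, in which each $i$ has its own copy of $U_k$. Choosing the $y_g$ successively, we can thus arrange that, as $g\to\infty$,
$$P(\hat m_{n_g}\le1+y_{g-1})-P(\hat m_{n_g}^*\le1+y_{g-1})=P(F_g)-P(F_g^*)+o(1).$$

Let $\kappa$ be the measure of $\{K>0\}$. Then $\lambda_k=\sum_{i\in I_k}P(W_i>0)$ lies in $[\kappa\varepsilon/2,\kappa\varepsilon]$. Since $\pi_k\to0$ and $h_i\to0$,
$$P(F_g)=\exp\Big\{-\sum_{k\in\mathcal K_g}\pi_k(1-e^{-\lambda_k})\Big\}+o(1),\qquad P(F_g^*)\le\exp\Big\{-\sum_{k\in\mathcal K_g}\pi_k\lambda_k\Big\}.$$
On that interval, $\lambda-(1-e^{-\lambda})$ is at least some $\delta_0>0$. Hence $\liminf[P(F_g)-P(F_g^*)]\ge e^{-1}(1-e^{-\delta_0})$, and (2.1) fails.

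**6.2. Proof of part (b).** Put
$$\ell_k=2^{k^2},\qquad n_k=\lceil\ell_k^{1+\rho}\rceil,\qquad y_k=(2^{-k}n_k/\ell_k)^{1/2}.$$
For $k\ge1$ and $j\in\mathbb Z$, let $U_{kj}$ take each of the values $\pm1$ with probability $1/(2n_k)$, and be 0 otherwise. Define
$$Y_i=e_i+\sum_{k\ge1}y_k\sum_{j=i-\ell_k+1}^iU_{kj}.$$
The $k$th term has variance $2^{-k}$. So the sequence is strictly stationary, $EY^2<\infty$, and A.5 holds.

A past and a future at distance $j$ are independent given that all their shared $U$'s vanish. Hence
$$\alpha(j)\le2\sum_{k:\,\ell_k>j}\ell_k/n_k=O(j^{-\rho}).$$

Take $n=n_k$ and let $k\to\infty$. Since $\gamma d(1+\rho)<1$, we have $2^{-k}\ell_kh_n\to\infty$. With probability tending to $1/(4e)$, exactly one $U_{kj}$ affecting $Y_1,\dots,Y_n$ is nonzero, it equals 1, and its index satisfies $n/2\le j\le n-\ell_k$.

For such $j$, the sum $\sum_{i=j}^{j+\ell_k-1}W_i$ has mean $\ell_k$ and variance $O(\ell_k/h_n)=o(\ell_k^2)$. Also $n^{-1}\sum_iW_i\to_P1$. Given the $X$'s and the $U_{kj}$, the other terms of $\sum_iW_iY_i$ have a symmetric sum. Therefore
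$$\liminf_kP\Big((nh_n)^{1/2}\hat m_n\ge\tfrac14(2^{-k}\ell_kh_n)^{1/2}\Big)\ge\frac1{8e}.$$
The law of $\hat m_n$ is symmetric, so no centering gives tightness. □

**Remark 6.1.** Theorem 2.1 is false for a kernel that is positive everywhere. Put $Y_i=e_i+y_kU_k$ for $i\in\{2k-1,2k\}$, with $U_k$ Bernoulli of mean $\frac12$. This sequence is 1-dependent. If $y_k$ grows fast enough, $P(\hat m_{2k}\le1+y_{k-1})\to\frac12$, while the starred probability tends to $\frac14$.

## APPENDIX

Constants in Sections A.1 and A.2 depend only on $N$ and $\phi$.

### A.1. A decoupling inequality

**Lemma A.1.1.** *Let $U,V$ be random vectors in $\mathbb R^N$ whose $\sigma$-fields have strong mixing coefficient $\alpha$. Let $V'$ be a copy of $V$ independent of $U$. For every integer $Q\ge1$,*
$$|E\Phi(U+V)-E\Phi(U+V')|\le CQ^N\alpha+NQ^{-1}P(\|V\|_\infty>1).$$

**Proof.** Put $p=P(\|V\|_\infty>1)$. For each $l$, take a quantile grid of at most $Q+1$ points, including $\pm\infty$, such that $P(V_l\in J,\ |V_l|>1)\le p/Q$ for every open interval $J$ between neighboring grid points.

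For $|v|>1$, let $v^-\le v\le v^+$ be the nearest grid points, both equal to $v$ if $v$ is on the grid. For $|v|\le1$, put $v^\pm=v$. Extend $\phi$ to $\pm\infty$ by continuity. Then
$$\phi(u+v^+)\le\phi(u+v)\le\phi(u+v^-).$$
Since $\phi$ has total variation 1,

$$E[\phi(u+V_l^-)-\phi(u+V_l^+)]\le p/Q\quad\text{for every }u.\tag{A.1.1}$$

We claim that each of the functions $\phi(u+v^\pm)$ can be written as $\sum_kf_k(u)g_k(v)$ with $\sum_k\|f_k\|_\infty\|g_k\|_\infty\le CQ$. The part where $|v|>1$ needs one term for each grid point. The part where $|v|\le1$ is
$$I(u<-2)I(|v|\le1)+I(|u|\le2)I(|v|\le1)\,\phi(u+v).$$
On $[-3,3]$, $\phi$ agrees with a smooth function of period 8. The absolutely convergent Fourier series of that function separates $u$ from $v$. This proves the claim.

Multiplying over $l$ gives a representation of $\Phi(u+v^\pm)$ with bound $CQ^N$. For bounded complex functions,
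$$|Ef(U)g(V)-Ef(U)\,Eg(V)|\le16\alpha\|f\|_\infty\|g\|_\infty$$
[Ibragimov and Linnik (1971), Section 17.2]. Hence, by (A.1.1),
$$E\Phi(U+V)\le E\Phi(U+V^-)\le E\Phi(U+(V')^-)+CQ^N\alpha\le E\Phi(U+V')+\frac{Np}{Q}+CQ^N\alpha.$$
The lower bound follows in the same way from $V^+$. □

### A.2. A replacement inequality

Let $Z_a$ be finitely many random vectors in $\mathbb R^N$, with the indices divided into blocks $J_1,\dots,J_r$. Let $Z_a^*$ be mutually independent copies, independent of the originals. Let $\alpha_k$ be the strong mixing coefficient between the vectors indexed by $J_1\cup\dots\cup J_{k-2}$ and those indexed by $J_k$, with $\alpha_1=\alpha_2=0$.

Write $a\sim b$ if $a\ne b$ and the two indices lie in the same block or in consecutive blocks. With $\tau_a=\tau(Z_a)$, put
$$D=\sum_aE\tau_a^2,\qquad\Gamma=\sum_{a\sim b}\big[E(\tau_a\tau_b)+E\tau_a\,E\tau_b\big].$$

**Lemma A.2.1.** *For all $z\in\mathbb R^N$ and all integers $Q\ge1$,*
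$$\Big|E\Phi\Big(z+\sum_aZ_a\Big)-E\Phi\Big(z+\sum_aZ_a^*\Big)\Big|\le C\Big(\Gamma+\frac DQ+Q^N\sum_k\alpha_k\Big).$$

**Proof.** Put $V_k=\sum_{a\in J_k}Z_a$ and $U_k=V_1+\dots+V_k$, both taken to be 0 for $k\le0$. Let
$$F_k(u)=E\Phi(z+u+V_{k+1}^*+\dots+V_r^*),\qquad\Delta_vF(u)=F(u+v)-F(u).$$
The function $\Phi$ and its first two derivatives are bounded. Hence

$$|\Delta_v\Delta_{v'}F_k(u)|\le C\tau(v)\tau(v').\tag{A.2.1}$$

By induction and the subadditivity of $\tau$,

$$\Big|\Delta_{v_1+\dots+v_j}F_k(u)-\sum_{a=1}^j\Delta_{v_a}F_k(u)\Big|\le C\sum_{a<b}\tau(v_a)\tau(v_b).\tag{A.2.2}$$

The difference to be estimated telescopes to
$$\sum_kE\big[\Delta_{V_k}F_k(U_{k-1})-\Delta_{V_k^*}F_k(U_{k-1})\big].$$
We modify its terms in three steps.

First, replace $U_{k-1}$ by $U_{k-2}$ in both places. By (A.2.1) and subadditivity, the total error is at most $C\Gamma$.

Second, replace the whole block $(Z_a)_{a\in J_k}$ by a copy $(Z_a')_{a\in J_k}$ independent of $U_{k-2}$. Lemma A.1.1 applies, because $F_k$ is an average of translates of $\Phi$. Moreover,
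$$\sum_kP(\|V_k\|_\infty>1)\le\sum_kE\Big(\sum_{a\in J_k}\tau_a\Big)^2\le D+\Gamma.$$
The total error is therefore at most $CQ^N\sum_k\alpha_k+N(D+\Gamma)/Q$.

Third, use (A.2.2) to split both increments into their individual terms. The total error is at most $C\Gamma$. What remains of the $k$th term is
$$\sum_{a\in J_k}E\big[\Delta_{Z_a'}F_k(U_{k-2})-\Delta_{Z_a^*}F_k(U_{k-2})\big].$$
This is 0, since $Z_a'$ and $Z_a^*$ have the same law and each is independent of $U_{k-2}$. □

### A.3. Proof of Lemma 3.1

We first show that, for distinct $i,j\ge i_0$,

$$E(\omega_{nil}^2\xi_j)\le4\kappa_{ij}E\omega_{nil}^2.\tag{A.3.1}$$

Drop the subscripts, and put $\Omega=\tau^2(Wq)+\tau^2(Wp(1+|Y_i|))$. Since $p\le q$, we have $\omega^2\le2\Omega\le4\omega^2$. Given $X_i$, each term of $\Omega$ is a nonnegative multiple of $R_i(T)$ for some $T\ge1$; note that $R_i(1)=1$. Both terms vanish when $\xi_i=0$. Thus Assumption A.2(ii) gives (A.3.1).

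Fix $\varepsilon\in(0,1)$ and put $Q=\lceil1/\varepsilon\rceil$. We have $h_i\to0$, and $H_n\to\infty$ by A.1(iii) and A.2(i). So the integers from some point on can be divided into consecutive blocks $I_k$ with $\varepsilon\le\sum_{i\in I_k}h_i\le2\varepsilon$. By monotonicity, $|I_k|\ge\varepsilon/h_i$ for $i\in I_{k-1}$. Hence
$$\varepsilon\,\alpha(|I_k|)\le\sum_{i\in I_{k-1}}h_i\alpha(\varepsilon/h_i),$$
and Assumption A.3 gives $\sum_k\alpha(|I_k|)<\infty$.

Discard finitely many blocks, so that $Q^N\sum_k\alpha(|I_k|)\le\varepsilon$ over those that remain. Arrange also that every remaining index satisfies $i\ge i_0$ and $k_0\eta_i\le\varepsilon$, and that its $N$ windows are disjoint. For fixed $i$, $Z_{nil}\to0$ almost surely. Since $\Phi$ is bounded and Lipschitz, deleting the finitely many initial summands changes both expectations in (3.3) by $o(1)$, uniformly in $z$.

Apply Lemma A.2.1 with indices $a=(i,l)$, $i\le n$, and with the blocks induced by the $I_k$. Let $Z_a$ have $l$th coordinate $Z_{nil}$ and all other coordinates 0. Then $D=O(1)$ and $\alpha_k\le\alpha(|I_{k-1}|)$.

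For $a=(i,l)$ and $b=(j,l')$, we have $\omega_a=\omega_a\xi_i$ and $\omega_b=\omega_b\xi_j$. Therefore
$$2E(\omega_a\omega_b)\le E(\omega_a^2\xi_j)+E(\omega_b^2\xi_i),\qquad2E\omega_a\,E\omega_b\le E\omega_a^2\,E\xi_j+E\omega_b^2\,E\xi_i.$$
If $i=j$ and $l\ne l'$, then $\omega_a\omega_b=0$. As $j$ ranges over the block of $i$ and its two neighbors,
$$\sum_{j\ne i}\kappa_{ij}\le(6C_0+2)\varepsilon,\qquad\sum_jE\xi_j\le6C_0\varepsilon.$$
Together with (A.3.1), these bounds give $\Gamma\le C\varepsilon\sum_aE\omega_a^2\le C\varepsilon$. The upper limit of the left side of (3.3) is thus at most $C\varepsilon$, with $C$ independent of $\varepsilon$. This proves (3.3).

Finally, let $N=1$. For any fixed $\delta>0$, the hypotheses also hold for $Z_{ni1}/\delta$. Then (3.3) gives, for all $t$,
$$P(S_n^*\le t-\delta)-o(1)\le P(S_n\le t)\le P(S_n^*\le t+\delta)+o(1).$$
The last assertion of the lemma follows. □
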